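# Limits of Curvature-Guided Safety Filters: Optimal Convergence Orders of Weighted Projection onto Convex Admissible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting a safety filter by the Hessian of the action-value function gives a value gap of $O(D^3)$, where $D$ bounds the correction. This paper determines how far that guarantee can be improved on convex admissible sets, for smooth, strongly concave action-value functions with at least two inputs. The filter knows the action-value function completely, but accesses the admissible set only through $k$ adaptive, possibly randomized, weighted projections. The bounds hold for each function individually. We show that (i) if the third derivative at the reference action is nonzero, the best worst-case gap has order $D^{2^{k+1}}$ as $D\to0$, and (ii) if the loss of the best safe action ranges over a compact interval of positive levels, then either one projection is exact or the best worst-case gap is $\exp(-\Theta(p^k))$ with $p\in\{2,3,4\}$. Orders 3 and 4 both occur, but only when there are two inputs and the level curves evolve by the affine curve shortening flow.

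## I. INTRODUCTION

Learning-enabled controllers are often deployed behind a safety filter, which replaces an unsafe command by an admissible one [2]. Projection is a common choice because it is a convex program whenever the admissible set is convex. Its drawback is that the nearest safe action need not be the most valuable one.

Gros et al. [3] address this by maximizing the action-value function $Q$ over the admissible set. Lin and Xu [1] keep the projection and weight it by the Hessian of $Q$. They prove that this filter is exact for quadratic $Q$ and has gap $O(D^3)$ in general. It is natural to ask whether a better matrix, a shifted target, or a few more projections could do much better, since $Q$ can be analyzed offline without limit.

Existing results do not settle this question. Constrained Newton methods use one weighted projection per step and converge quadratically [4], [5]. The $\Omega(\log\log(1/\varepsilon))$ lower bounds of Nemirovsky and Yudin [6] and Arjevani et al. [7] hide a specially constructed objective, so they do not apply when $Q$ is known. Grimmer and Liu [8] and Pokutta [9] reveal the objective and hide the set, but they treat linear minimization oracles in growing dimension, and one projection solves their instances. Niu et al. [10] use the affine geometry of level sets to design unconstrained descent directions. Here that geometry determines the limits of all projection-based methods.

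For smooth, strongly concave $Q$ with $m\ge2$ inputs, and convex sets accessed only by projection, the contributions are:

1. We construct hard admissible sets for a *given* $Q$, in its own dimension, that defeat adaptive and randomized filters (Lemma 4).
2. We find the exact exponent of $D$ for every $k$ (Theorem 1). It is $2+(j-2)(2^{k+1}-2)$, where $j$, assumed finite, is the first degree at which the Taylor series of $Q$ is not ellipsoidally symmetric. For $m=2$, the lower bound requires that $3j-2$ not be a square.
3. We classify the optimal order of convergence on every compact interval of positive loss levels (Theorem 2). It is $2$, $3$, $4$ or $\infty$, and only $2$ and $\infty$ occur for $m\ge3$.

**Paper Organization:** Section II gives the model and the classical tools. Section III constructs the hard sets. Section IV proves the matching bounds. Section V gives examples, and Section VI concludes.

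## II. BACKGROUND

### A. Safety Filter and Value Gap

Fix a state $x$ and translate the actions so that $u_{\rm ref}=\arg\max_uQ(x,u)=0$. Define
$$F(u)=Q(x,0)-Q(x,u),\qquad W=\nabla^2F(0),\qquad K=\mathcal U(x),$$
where $\mathcal U(x)$ is the admissible set. We assume the following throughout.

- **B1. Smoothness and Strong Concavity.** $m\ge2$, $F\in C^\infty(\mathbb R^m)$, and $\nabla^2F\succeq\mu^2I$ for some $\mu>0$.
- **B2. Convex Admissible Set.** $K$ is nonempty, closed and convex.

Let $u^*=\arg\min_KF$. The *gap* of $u\in K$ is
$$Q(x,u^*)-Q(x,u)=F(u)-F(u^*)\ge\tfrac{\mu^2}{2}\|u-u^*\|^2. \tag{1}$$
The filter of [1] returns $u_W=\arg\min_K\|u\|_W$. Its gap is at most $L_2D^3/(3\mu^3)$ when $\|u^*\|_W\le D$ and the Hessian is $L_2$-Lipschitz [1, Thm. 1]. That bound does not need B2, whereas our upper bounds do.

### B. Filters with $k$ Projections

A *query* is a quadratic polynomial $q$ with positive definite Hessian. Its *answer* is $\Pi_K(q)=\arg\min_Kq$, a projection with arbitrary target and weighting matrix.

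A *$k$-projection filter* knows $F$, makes at most $k$ queries, and must return a point of $K$. Its queries and output are arbitrary measurable functions of the earlier answers and a random seed. It has no other access to $K$. Some such restriction is necessary, since otherwise it could use $u^*$ as its target.

For a class $\mathcal K$ of admissible sets, let $E_k(\mathcal K)$ be the infimum over filters of the supremum over $K\in\mathcal K$ of the expected gap. We study
$$\mathcal K_D=\{K:\|u^*\|_W\le D\},\qquad \mathcal K_J=\{K:F(u^*)\in J\},$$
where $J=[\ell_0,\ell_1]$ and $0<\ell_0<\ell_1$. Write $\Omega_J=F^{-1}(J)$. Constants $c,C>0$ may change from line to line and may depend on $F$ and $J$, but never on $k$, $D$, $K$ or a query.

### C. Classical Tools

**Polynomial sublevel sets** [11]. If a polynomial $P$ on $\mathbb R^m$ has degree at most 4 and its coefficients have absolute sum $M>0$, then $\{|P|\le\varepsilon M\}$ has volume at most $C\varepsilon^{1/4}$ in a fixed cube.

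**Maschke–Pick–Berwald theorem** [12, Ch. II]. Let $m\ge3$. A smooth closed convex hypersurface in $\mathbb R^m$ is an ellipsoid if, at every point, it is a graph $\eta=\frac12\|\xi\|^2+O(\|\xi\|^4)$ in suitable affine coordinates.

**Affine curvature** [12, Ch. I]. A plane graph $\eta=f(\xi)$ with $f''>0$ has affine curvature $-\frac12\big((f'')^{-2/3}\big)''$. An affine change of coordinates multiplies it by a positive constant. A closed convex curve of constant affine curvature is an ellipse.

**Affine curve shortening flow.** This flow moves a convex curve inward with normal speed $\kappa_E^{1/3}$, where $\kappa_E$ is the Euclidean curvature. Every smooth closed convex curve with $\kappa_E>0$ has a smooth evolution for a short time [13]. Compact convex solutions defined for all sufficiently negative times are shrinking ellipses [14].

## III. CONSTRUCTION OF HARD ADMISSIBLE SETS

### A. Motivation: Matching Level Sets

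An answer depends only on the level sets of the query. We therefore measure how well the level sets of a quadratic can imitate those of $F$.

Fix $u\ne0$, and put $g=\nabla F(u)$, $H=\nabla^2F(u)$ and $\omega=1/(g^\top H^{-1}g)$. Choose an $H$-orthonormal basis $e_1,\dots,e_{m-1}$ of $g^\perp$. The *normal coordinates* $(\xi,\eta)$ at $u$ are given by $z=u+\sum_i\xi_ie_i-\eta\,\omega H^{-1}g$. In these coordinates,
$$F=F(u)+q_\omega+\Phi,\qquad q_\zeta:=-\eta+\tfrac12\|\xi\|^2+\tfrac12\zeta\eta^2,$$
where $\Phi=O(\|z-u\|^3)$. The *tangential cubic* at $u$ is
$$T(\xi)=\tfrac16\nabla^3F(u)[v,v,v],\qquad v=\textstyle\sum_i\xi_ie_i .$$

We use the metric
$$d(z,z')=\|z-z'\|+|F(z)-F(z')|^{1/2},$$
with closed balls $B(z,r)$. Near $u$, $d(u,z)$ is comparable to $\|\xi\|+|\eta|^{1/2}$, uniformly for $u$ in compact sets that avoid $0$. Write $O_i$ for $O(d(u,z)^i)$, so that $\xi=O_1$ and $\eta=O_2$.

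The level sets of $F$ have slope $\theta=-F_\xi/F_\eta$. The *residual* of a function $q$ is $R_q=q_\xi+\theta q_\eta$. It is linear in $q$, vanishes for $q=F$, and satisfies
$$(q_\xi,q_\eta)=\frac{q_\eta}{F_\eta}(F_\xi,F_\eta)+(R_q,0). \tag{2}$$
Suppose the third and fourth derivatives of $F$ are $O(\tau)$ near $u$, with $\tau\le1$. The value $\tau=1$ is always allowed. Then $\Phi_\xi=\nabla T+\tau O_3$ and $\Phi_\eta=\tau O_2$. Hence
$$\theta=\xi+\nabla T+O_3,\qquad R_{q_\omega}=-R_\Phi=-\nabla T+\tau O_3. \tag{3}$$

### B. When Does the Tangential Cubic Vanish

**Lemma 1 (Planar Normal Form).** Let $m=2$.

(a) $T=0$ throughout $\Omega_J$ if and only if the level curves in $\Omega_J$, suitably relabeled by time, evolve by the affine curve shortening flow.

(b) In that case, uniformly over $u\in\Omega_J$,
$$\theta=\xi+\kappa\,\xi\eta+\sigma\big(\eta^2+2\xi^2\eta-\tfrac12\xi^4\big)+O_5. \tag{4}$$
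Up to positive factors, $\kappa$ is the affine curvature of the level curve at $u$, and $\sigma$ is its derivative along the curve.

*Proof.* (a) Let $v$ be $\nabla F$ rotated by a right angle, and follow a level curve with velocity $v$. Then $\dot v\perp Hv$, so $\frac{d}{dt}(v^\top Hv)=\nabla^3F[v,v,v]$. Also $v^\top Hv=\kappa_E\|\nabla F\|^3$. Thus $T$ vanishes along the curve exactly when the normal speed $1/\|\nabla F\|$ is a constant multiple of $\kappa_E^{1/3}$ on it.

(b) Let $X=\partial_\xi+\theta\partial_\eta$, $v=(1,\theta)$ and $e=(0,1)$. A level curve $\eta=f(\xi)$ has $f''=X\theta$ and $f'''=X^2\theta$. Differentiating $F(\xi,f(\xi))$ three times gives
$$\nabla^3F[v,v,v]+3\nabla^2F[v,e]f''+F_\eta f'''=0.$$
Differentiating $F_\xi+\theta F_\eta=0$ in $\eta$ gives $\nabla^2F[v,e]=-\theta_\eta F_\eta$. Therefore $T=0$ is equivalent to
$$X^2\theta=3\theta_\eta X\theta .$$
Since $\Omega_J$ is the closure of its interior, the two sides have the same Taylor series at each of its points.

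By (3), $\theta=\xi+a\xi^3+\kappa\xi\eta+a'\xi^4+a''\xi^2\eta+\sigma\eta^2+O_5$ for some coefficients. Then
$$\begin{aligned}
X\theta&=1+(3a+\kappa)\xi^2+\kappa\eta+(4a'+a'')\xi^3+2(a''+\sigma)\xi\eta+O_4,\\
X^2\theta&=(6a+3\kappa)\xi+(12a'+5a''+2\sigma)\xi^2+2(a''+\sigma)\eta+O_3,\\
3\theta_\eta X\theta&=3\kappa\xi+3a''\xi^2+6\sigma\eta+O_3.
\end{aligned}$$
Comparing coefficients yields $a=0$, $a''=2\sigma$ and $a'=-\sigma/2$, which is (4).

On the level curve through $u$ we have $\eta=\xi^2/2+O(\xi^4)$, so $f''=1+\frac32\kappa\xi^2+3\sigma\xi^3+O(\xi^4)$. Its affine curvature is therefore $\kappa+6\sigma\xi+O(\xi^2)$. ∎

For bounded $\zeta$, (4) gives
$$R_{q_\zeta}=(\zeta-\kappa)\xi\eta-\sigma\big(\eta^2+2\xi^2\eta-\tfrac12\xi^4\big)+O_5. \tag{5}$$

**Lemma 2 (Rigidity).** Suppose $T=0$ throughout $\Omega_J$. If $m\ge3$, or if $m=2$ and $\sigma=0$ throughout $\Omega_J$, then the level sets in $\Omega_J$ are concentric homothetic ellipsoids.

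*Proof.* The level set through $u$ is the graph $\eta=\frac12\|\xi\|^2+T(\xi)+O(\|\xi\|^4)$. By Section II-C and Lemma 1, each level set is an ellipsoid. Write it as
$$\Psi(u,\ell):=\|u-w(\ell)\|^2_{A(\ell)}-1=0.$$
Here $w$ and $A$ are smooth in $\ell$, being determined by the centroid and covariance of $\{F\le\ell\}$.

Let $u$ be interior to $\Omega_J$ and let $0\neq v\perp\nabla F(u)$. The coefficient of $s^3$ in $\Psi(u+sv,F(u+sv))=0$ is
$$\tfrac16\Psi_\ell\,\nabla^3F[v,v,v]+\tfrac12(v\cdot\nabla_u\Psi_\ell)\,\nabla^2F[v,v]=0.$$
Hence $v\cdot\nabla_u\Psi_\ell=0$, so the quadratic $\Psi_\ell(\cdot,\ell)$ is constant on the ellipsoid. It therefore equals $\lambda(\ell)\Psi(\cdot,\ell)$ plus a constant. Thus $\partial_\ell\nabla_u\Psi=\lambda\nabla_u\Psi$, which means that $w$ is constant and $A$ changes only by a scalar. ∎

### C. A Query Is Rarely Well Aligned

Let $V$ be a closed Euclidean ball that avoids $0$. We consider three conditions, indexed by $p$.

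- **(C2)** On $V$, $\|T\|\ge c\tau$ and the third and fourth derivatives of $F$ are at most $C\tau$, where $\tau\in(0,1]$.
- **(C3)** Lemma 1(b) applies, $V\subset\Omega_J$, and $\kappa<0$ on $V$. Set $\tau=1$.
- **(C4)** Lemma 1(b) applies, $V\subset\Omega_J$, and $\sigma\neq0$ on $V$. Set $\tau=1$.

The next two lemmas use $F$ only on $V$. Under (C2), their constants depend only on $V$, the constants in (C2), and bounds on $\|\nabla F\|^{\pm1}$ and $\|(\nabla^2F)^{\pm1}\|$ over $V$. In particular, they do not depend on $\tau$.

A query $q$ is *$s$-aligned at $y$* if $\nabla q(y)=\lambda(\nabla F(y)+w)$ for some $\lambda\ge0$ and $\|w\|\le s$.

**Lemma 3.** Assume (C$p$). Let $u$ lie in the ball concentric with $V$ of half the radius. Let $r\le c$, $\delta\in(0,1]$ and $s=\delta\tau r^p$. If $z$ is uniform in $B(u,r)$, then every query $q$ satisfies
$$\Pr\{q\text{ is }s\text{-aligned at some }y\in B(z,s)\}\le C(\delta+r)^{1/4}.$$

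*Proof.* Use normal coordinates at $u$. We may assume that $q$ is $s$-aligned at some $y\in B(u,2r)$. Since $F_\eta=-1+O(r)$ there and $R_F=0$, every such $y$ satisfies
$$q_\eta(y)\le0,\qquad\|R_q(y)\|\le Cs\,|q_\eta(y)|. \tag{6}$$

*Polynomial part of the residual.* For $p=2,3,4$, respectively, set
$$(\zeta,S)=(\omega,\nabla T),\qquad(0,\kappa\xi\eta),\qquad\big(\kappa,\ \sigma(\eta^2+2\xi^2\eta-\tfrac12\xi^4)\big).$$
By (3) and (5), $R_{q_\zeta}=-S+\tau O_{p+1}$. Up to an additive constant, write
$$q=\alpha q_\zeta+\beta\cdot\xi+\tfrac12\xi^\top A\xi+\eta\,\gamma\cdot\xi+\tfrac12\nu\eta^2,$$
and define
$$P=\beta+A\xi+\gamma\eta+(\gamma\cdot\xi)\xi+\nu\eta\xi-\alpha S,\qquad N=|\alpha|\tau r^p+\|\gamma\|r^2+|\nu|r^3.$$
We have $N>0$ because $q_{\eta\eta}>0$. Since $\theta=\xi+O_2$, on $B(u,2r)$ we obtain
$$\|R_q-P\|\le CrN,\qquad |q_\eta|\le C(|\alpha|+\|\gamma\|r+|\nu|r^2)\le\frac{CN}{\tau r^p}. \tag{7}$$

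*The coefficients cannot cancel.* Regard $P$ as a polynomial in the scaled variables $(\xi/r,\eta/r^2)$, and let $M$ be the absolute sum of its coefficients. We claim that $N\le CM$. In all cases, the coefficient of $\eta$ gives $\|\gamma\|r^2\le M$.

- For $p=2$, the $\xi\eta$ terms give $|\nu|r^3\le M$. The terms $(\gamma\cdot\xi)\xi-\alpha\nabla T$ then give $|\alpha|\tau r^2\le CM$.
- For $p=4$, the $\xi\eta$ and $\eta^2$ terms give $|\nu|r^3\le M$ and $|\alpha\sigma|r^4\le M$.
- For $p=3$, the $\xi\eta$ term gives $(\nu+\alpha|\kappa|)r^3\le M$. Convexity of the query gives $\nu=q_{\eta\eta}>0$. The first part of (6) gives $\alpha\ge-C(|\gamma|r+\nu r^2)$. Hence $(\nu+|\alpha\kappa|)r^3\le M+Cr^2N$, and the claim follows for small $r$.

*Volume estimate.* If $q$ is $s$-aligned at $y\in B(z,s)$, then (6) and (7) give $\|P(y)\|\le C(\delta+r)M$.

The function $F+\eta$ has gradient $O(r)$ within Euclidean distance $2r$ of $u$, so $|\eta(y)-\eta(z)|\le s^2+Crs$. Also $\|\xi(y)-\xi(z)\|\le Cs$. Since $s\le r^2$, the scaled coordinates of $y$ and $z$ differ by $O(r)$. Therefore $\|P(z)\|\le C(\delta+r)M$.

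In scaled coordinates, $B(u,r)$ lies in a fixed cube and has volume at least $c$. The sublevel estimate of Section II-C, applied to the component of $P$ with the largest coefficients, completes the proof. ∎

### D. A Randomized Barrier Function

We now hide the optimum at $k+1$ nested scales, so that each query is unlikely to see past one more scale. Nested perturbations go back to [6], and comparison with a truncated instance is standard in randomized lower bounds, as in [15].

**Lemma 4.** Assume (C$p$) and let $k\ge1$. There are a random smooth function $h$ with $-\frac32I\preceq\nabla^2h\preceq-\frac12I$ and a random point $z^*\in V$ with $h(z^*)=0$ and $\nabla h(z^*)=\nabla F(z^*)$, such that the following holds. The output $\hat u$ of any procedure that makes $k$ queries to $K=\{h\ge0\}$ satisfies
$$\Pr\big\{\|\hat u-z^*\|\ge\tau^{-1}(c\tau)^{p^k}\big\}\ge\tfrac12 .$$

The conditions at $z^*$ imply that $z^*=u^*$.

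*Proof.* *Construction.* Fix a large $\Lambda\ge4$ and then a small $r_0$. Put
$$r_t=2^{-t}r_0\,\tau\,r_{t-1}^p\le r_{t-1}/8 .$$
Let $z_0$ be the center of $V$, and draw $z_{t+1}$ uniformly from $B(z_t,r_t)$ for $t=0,\dots,k$. All these points lie within $2r_0$ of $z_0$.

Let $\chi$ be a smooth cutoff supported in the unit ball and equal to 1 on the ball of radius $1/2$. Define
$$b_z(u)=\nabla F(z)\cdot(u-z)-\tfrac12\|u-z\|^2,$$
$$h_0=b_{z_0},\qquad h_{t+1}=h_t+\chi\Big(\frac{u-z_t}{\Lambda r_t}\Big)(b_{z_{t+1}}-b_{z_t}).$$
Set $K_t=\{h_t\ge0\}$, $h=h_{k+1}$ and $z^*=z_{k+1}$. Since $r_t+2\Lambda r_{t+1}\le\Lambda r_t/2$, induction gives
$$h_t=b_{z_t}\quad\text{on }\{\|u-z_t\|\le2\Lambda r_t\}. \tag{8}$$

The function $b_{z_{t+1}}-b_{z_t}$ is affine, with gradient $O(r_t)$. Its value at $z_t$ is $F(z_t)-F(z_{t+1})+O(r_t^2)=O(r_t^2)$. Hence $h_{t+1}-h_t$ has size $O(\Lambda r_t^2)$ and Hessian $O(1/\Lambda)$. By (8), it is supported where $\nabla^2h_t=-I$. The Hessian errors therefore do not accumulate, and the stated bounds on $\nabla^2h$ hold for large $\Lambda$. Moreover, $h-h_t$ is supported in $\{\|u-z_t\|\le\Lambda r_t\}$ and satisfies $|h-h_t|\le C_0r_t^2$.

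*Simulated run.* Fix the seed, and answer the $t$-th query $q_t$ by $y_t=\Pi_{K_t}(q_t)$. In this run, $q_t$ depends only on $z_1,\dots,z_{t-1}$.

If $\|y_t-z_t\|>\Lambda r_t$ or $h_t(y_t)>C_0r_t^2$, then $K$ and $K_t$ coincide near $y_t$. By convexity, $y_t$ is then the true answer $\Pi_K(q_t)$.

Otherwise, (8) gives $|\nabla F(z_t)\cdot(y_t-z_t)|\le Cr_t^2$, so $d(y_t,z_t)\le Cr_t$. The optimality condition on $K_t$ reads
$$\nabla q_t(y_t)=\lambda\nabla b_{z_t}(y_t)=\lambda\big(\nabla F(y_t)+O(r_t)\big),\qquad\lambda\ge0.$$
Thus $q_t$ is $C_1r_t$-aligned at a point of $B(z_t,C_1r_t)$. Condition on $z_1,\dots,z_{t-1}$ and apply Lemma 3 with $u=z_{t-1}$, $r=r_{t-1}$ and $\delta=C_12^{-t}r_0$. This event has probability at most $C(2^{-t}r_0)^{1/4}$.

For small $r_0$, independent of $k$ and $\tau$, these probabilities sum to at most $1/4$. The simulated and true runs therefore agree with probability at least $3/4$.

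*Remaining uncertainty.* The simulated output depends only on $z_1,\dots,z_k$. Given these, $z^*$ is uniform in $B(z_k,r_k)$, which has volume at least $cr_k^{m+1}$. A Euclidean ball of radius $\varepsilon r_k$ covers volume at most $C(\varepsilon r_k)^{m-1}r_k^2$ of it. For a small constant $\varepsilon$, this is a fraction at most $1/4$. Hence $\|\hat u-z^*\|\ge\varepsilon r_k$ with probability at least $1/2$.

Finally, $\tau r_t=2^{-t}r_0(\tau r_{t-1})^p$ in all three cases. Therefore
$$p^{-k}\log(\tau r_k)=\log(\tau r_0)+\sum_{t=1}^kp^{-t}\log(2^{-t}r_0)\ge\log(c\tau).\qquad∎$$

## IV. SHARP PERFORMANCE BOUNDS

The upper bounds rest on a standard stability inequality. Let a query $q$ have Hessian $A$, and write $\nabla q(u^*)=\lambda\nabla F(u^*)+\rho$ with $\lambda>0$. For $\Delta=\Pi_K(q)-u^*$, optimality gives $\nabla q(u^*+\Delta)\cdot\Delta\le0$. That is,
$$\|\Delta\|_A^2+\lambda\nabla F(u^*)\cdot\Delta\le-\rho\cdot\Delta. \tag{9}$$
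Both terms on the left are nonnegative.

### A. Exact Dependence on the Size of the Correction

Let $F_i$ be the Taylor term of $F$ of degree $i$ at $0$. Let $j\ge3$ be the least degree for which $F_j$ is not a constant multiple, possibly zero, of $\|u\|_W^j$. In particular, $j=3$ whenever $\nabla_u^3Q(x,u_{\rm ref})\ne0$.

The following filter always projects $u_{\rm ref}$ and changes only the weight. Start from $W_1=W$ and set
$$y_t=\arg\min_{u\in K}\|u\|_{W_t},\qquad W_{t+1}=L^\top HL+\frac{gg^\top}{g\cdot y_t},\qquad L=I-\frac{y_tg^\top}{g\cdot y_t}, \tag{10}$$
where $g=\nabla F(y_t)$ and $H=\nabla^2F(y_t)$. Stop if $y_1=0$, and otherwise return $y_k$. The first step is the filter of [1], and the update is the Davidon–Fletcher–Powell formula applied to $H$.

**Theorem 1.** Assume B1–B2 and $j<\infty$. If $m=2$, assume also that $3j-2$ is not a perfect square. Then there are $c,C,D_0>0$, depending only on $F$, such that for all $k\ge1$ and $0<D\le D_0$,
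$$D^2\big(cD^{j-2}\big)^{2^{k+1}-2}\le E_k(\mathcal K_D)\le D^2\big(CD^{j-2}\big)^{2^{k+1}-2}.$$
The filter (10) achieves the upper bound.

*Proof.* *Rescaling.* After a linear change of variables, $W=I$. Then
$$F=\varphi(\tfrac12\|u\|^2)+F_j+O(\|u\|^{j+1})$$
for a polynomial $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Put $\tau=D^{j-2}$. For small $D$, define on $\{\|u\|\le2\}$
$$G(u)=D^{-2}\varphi^{-1}(F(Du))=\tfrac12\|u\|^2+\tau\psi_D(u).$$
By Taylor's theorem, $\psi_D\to F_j$ in $C^4$ as $D\to0$. The gradient $\nabla G(u)$ is a positive multiple of $\nabla F(Du)$.

*Lower bound.* We claim that $\nabla^3F_j(u)[v,v,v]\ne0$ for some orthonormal pair $u,v$. For any such pair, let $Y(\phi)=F_j(u\cos\phi+v\sin\phi)$. Since $F_j(u+sv)=(1+s^2)^{j/2}Y(\arctan s)$,
$$\nabla^3F_j(u)[v,v,v]=Y'''(0)+(3j-2)Y'(0).$$
If the claim fails, then $Y'''+(3j-2)Y'=0$ on every great circle. The only frequencies of $Y$ are then $0$ and $\sqrt{3j-2}>2$.

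For $m=2$, periodicity makes $Y$ constant, contrary to the definition of $j$. For $m\ge3$, consider the polynomials of degree at most $j$ on the sphere that solve this equation on all great circles. They form an $O(m)$-invariant space, hence a sum of full spaces of spherical harmonics. This space contains the nonconstant function $F_j$, so it contains $\operatorname{Re}(u_1+\mathrm iu_2)^n$ for some $n\ge1$. On the circle $(\cos\phi,0,\sin\phi,0,\dots)$ that function equals $\cos^n\phi$, which contains frequency 1 or 2. This contradiction proves the claim.

We have $\nabla^3G=\tau\nabla^3\psi_D$, and the tangent spaces of the level sets of $G$ converge to those of spheres. So for all small $D$, the function $G$ satisfies (C2), with uniform constants, on a fixed small ball $V$ centered at $u/2$.

Apply Lemma 4 to $G$ and dilate the resulting set by $D$. Its optimum for $F$ is $Dz^*$, so it belongs to $\mathcal K_D$. With probability at least $1/2$, the output is at distance at least $D\tau^{-1}(c\tau)^{2^k}$ from this optimum. Inequality (1) gives the lower bound.

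*Upper bound.* The matrix $W_{t+1}$ is positive definite. It is the unique symmetric matrix that satisfies $W_{t+1}y_t=g$ and agrees with $H$ as a quadratic form on $g^\perp$. Replacing $F$ by $\varphi^{-1}\circ F$ therefore only multiplies it by a positive scalar, and (10) commutes with dilations.

The case $u^*=0$ is trivial. Otherwise, replace $D$ by $\|u^*\|$ and work with $G$, so that $\|u^*\|=1$. Let $\varepsilon_t=G(y_t)-G(u^*)$. Suppose that $W_t\succeq\frac12I$ and $W_tu^*=\lambda\nabla G(u^*)+\rho$, with $\lambda\ge\frac12$ and $\|\rho\|\le\frac14$. Then (9) gives
$$\|y_t-u^*\|\le2\|\rho\|\le\tfrac12,\qquad\varepsilon_t\le C\|\rho\|^2. \tag{11}$$
For $t=1$, take $\rho=u^*-\nabla G(u^*)=O(\tau)$. Thus $\varepsilon_1\le C\tau^2$.

For the inductive step, let $e=u^*-y_t$. Since $\frac12I\preceq\nabla^2G\preceq2I$, we have $\|e\|^2\le4\varepsilon_t$ and $|g\cdot e|\le5\varepsilon_t$. The form $W_{t+1}-H$ vanishes on $g^\perp$, so it equals $ag^\top+ga^\top$ for some vector $a$. From $(W_{t+1}-H)y_t=g-Hy_t=O(\tau)$ and $g\cdot y_t\ge c$, we get $a=O(\tau)$. Hence $W_{t+1}=I+O(\tau)$, and
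$$W_{t+1}u^*=g+He+(a\cdot e)g+(g\cdot e)a=(1+a\cdot e)\nabla G(u^*)+O(\tau\varepsilon_t).$$
For small $D$, (11) applies again and gives $\varepsilon_{t+1}\le C\tau^2\varepsilon_t^2$. Therefore $\varepsilon_k\le(C\tau^2)^{2^k-1}$. The gap for $F$ is at most $2D^2\varepsilon_k$. ∎

For $j=3$ and $k=1$, the bound $O(D^3)$ of [1] thus improves to $O(D^4)$ on convex sets. No choice of matrix, target or randomization improves that exponent for any such $Q$.

### B. When Can Quadratic Convergence Be Beaten

We next fix the range of loss levels and let the number of projections grow.

**Theorem 2 (Classification).** Assume B1–B2, and let $J=[\ell_0,\ell_1]$ with $0<\ell_0<\ell_1$. If the level sets of $F$ in $\Omega_J$ are concentric homothetic ellipsoids, then $E_1(\mathcal K_J)=0$. Otherwise, for all sufficiently large $k$,
$$\exp(-Cp^k)\le E_k(\mathcal K_J)\le\exp(-cp^k),$$
where $p$ is given by the following table.

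| Inputs | Level sets in $\Omega_J$ | $p$ |
|---|---|---|
| $m\ge3$ | no further condition | 2 |
| $m=2$ | do not evolve by affine curve shortening | 2 |
| $m=2$ | evolve by it, with affine curvature negative somewhere | 3 |
| $m=2$ | evolve by it, with affine curvature nonnegative everywhere | 4 |

*Proof.* *Exact case.* The ellipsoids are level sets of a single query $q$. The set $\{F\le F(u^*)\}$ is then a sublevel set of $q$ that meets $K$ only at $u^*$. Hence $\Pi_K(q)=u^*$.

*Lower bounds.* In the first two rows, $T\ne0$ somewhere in $\Omega_J$, by Lemma 2 and Lemma 1(a), respectively. In the third row, $\kappa<0$ somewhere. In the fourth, $\sigma\ne0$ somewhere, by Lemma 2. By continuity, (C$p$) holds with $\tau=1$ on a ball $V\subset\Omega_J$. The sets of Lemma 4 then belong to $\mathcal K_J$, and (1) gives the bound.

*Upper bounds.* Suppose the filter holds a point $y\in K$ and a small number $r$ with $d(y,u^*)\le r$. Let $u$ be the point of $\{F\le\ell_1\}$ nearest to $y$ in the Euclidean norm, which requires no query. Then $u\in\Omega_J$, $\|u-u^*\|\le\|y-u^*\|$ and $F(u^*)\le F(u)\le F(y)$. Hence $d(u,u^*)\le r$.

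In normal coordinates at $u$, query $q=q_\zeta$, with $\zeta=\omega$ if $p\le3$ and $\zeta=\kappa+r$ if $p=4$. In each case $\zeta>0$, so this is a valid query. By (3) and (5), $R:=R_q(u^*)=O(r^p)$.

At $u^*$ we have $q_\eta/F_\eta\ge\frac12$. So (2) and (9) give
$$\|\Delta\xi\|^2+\tfrac12\nabla F(u^*)\cdot\Delta\le\|R\|\,\|\Delta\xi\|.$$
Thus $\|\Delta\xi\|\le\|R\|$ and $0\le\nabla F(u^*)\cdot\Delta\le2\|R\|^2$. Since $\nabla F\cdot\Delta=F_\eta(\Delta\eta-\theta\cdot\Delta\xi)$, it follows that $\|\Delta\|\le C\|R\|$ and that the gap is at most $C\|R\|^2$. Therefore
$$d(\Pi_K(q),u^*)\le C_2r^p,$$
with $C_2$ uniform over $\mathcal K_J$.

To initialize, run Euclidean projected gradient descent from $0$ with a small fixed step. By B1, it contracts toward $u^*$ at a rate that is uniform over $\mathcal K_J$. After a bounded number of queries, it reaches a small $r$ with $C_2r^{p-1}\le\frac12$. Iterating $r\mapsto C_2r^p$ proves the bound. ∎

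**Corollary 1.** Under B1–B2, exactly one of the following holds.

1. $F$ is a function of $\|u\|_W$, and the filter of [1] is exact for every $K$.
2. There is an interval $J$ such that $p=2$ on $J$ and on every compact interval of positive levels containing it.

*Proof.* If $T\neq0$ somewhere, the second alternative holds, and it excludes the first. Suppose $T=0$ everywhere.

For $m=2$, the level curves form an affine curve shortening flow that shrinks to $0$. They enclose arbitrarily large circles, so by the comparison principle the flow exists for all sufficiently negative times. By [14], the curves are ellipses, and so $\sigma=0$.

For every $m\ge2$, Lemma 2 now shows that all level sets are concentric homothetic ellipsoids. Letting the level tend to zero identifies their center as $0$ and their shape as $W$. ∎

**Discussion.** Outside the exact case, Theorem 2 determines the number of projections needed for gap $\varepsilon$ up to an additive constant: it is $\log_p\log(1/\varepsilon)+O(1)$. For $p\le3$, re-evaluating the Hessian model already has the optimal order. Order 4 is reached by the rank-one change $H+(\zeta-\omega)gg^\top$, which approximates the osculating conic of the level curve. Where the affine curvature is negative, that conic is a hyperbola, and convexity of the query costs exactly one order.

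For deterministic filters, the lower bounds also hold for sets defined by at most $k+1$ linear constraints. Take a bad realization of $K$ in Lemma 4, with true answers $y_t$. Replace it by the intersection of the half-spaces $\nabla q_t(y_t)\cdot(u-y_t)\ge0$ and $\nabla F(u^*)\cdot(u-u^*)\ge0$. The answers and the optimum are unchanged.

## V. EXAMPLES

**Realization as a control problem.** Take $x_{t+1}=u_t$, reward $-F(u_t)$, and safe region $\{h\ge0\}$. For any discount factor, the unconstrained optimal action-value function is $Q=-F$, and $\mathcal U(x)=\{h\ge0\}$. Every instance of Lemma 4 thus arises in the setting of [1], with one smooth barrier function.

**Order 2.** For $F=\frac12\|u\|^2+\sum_iu_i^4$ we have $j=4$. In every dimension $m\ge2$, the optimal gaps after one, two and three projections have orders $D^6$, $D^{14}$ and $D^{30}$.

**Orders 3 and 4.** Take a smooth closed convex curve around $0$ with $\kappa_E>0$. For order 3, let it contain an arc of a hyperbola, where the affine curvature is negative. For order 4, let it be $C^4$-close to a circle but not an ellipse, so that its affine curvature is positive and nonconstant. These curvature properties persist under the flow for a short time.

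The flow sweeps out a closed annulus, with arrival time $t(u)$. For large $\lambda$, the function $Z=e^{-\lambda t}$ has positive definite Hessian there. Choose interior values $a_1<a_2<a_3<a_4$ of $Z$, and let $n$ be the gauge of the region bounded by $\{Z=a_4\}$. Define
$$F=\widetilde{\max}\big\{a_1+\varepsilon\|u\|^2,\ Z,\ \Lambda(n^2-1)\big\}-a_1 .$$
Here $\widetilde{\max}$ is the maximum mollified by an even product kernel of small support, and $Z$ is omitted off the annulus.

Take $\varepsilon$ small and $\Lambda$ large. Then $Z$ is inactive near both boundary curves, and $n^2$ is inactive near $0$, so $F$ is smooth. The mollified maximum is convex, with nonnegative partial derivatives that sum to one, so $F$ satisfies B1. Finally, $F=Z-a_1$ where $a_2\le Z\le a_3$. Theorem 2 gives the stated order on $J=[a_2-a_1,a_3-a_1]$.

## VI. CONCLUSION

For smooth, strongly concave action-value functions and convex admissible sets accessed only by projection, we determined the optimal order of convergence on every compact interval of positive loss levels. With three or more inputs, either one projection is exact or complete knowledge of $Q$ cannot beat quadratic convergence. With two inputs, the only further exceptions come from the affine curve shortening flow. We also found the exact exponent of the correction size when $j$ is finite, apart from the planar degrees $j=6,9,17,\dots$ for which $3j-2$ is a square.

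As in [1], the gap is measured at a fixed state. Closed-loop bounds, nonconvex admissible sets, the remaining planar degrees, and barrier functions with uniformly bounded higher derivatives are left open.
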